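# Limits of Exact Semidefinite Programming for Minimal Projections and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known semidefinite programs for minimal projections in polynomial spaces are approximate, and the known exact programs for minimal extensions into polynomial spaces have exponential size. We ask whether auxiliary variables can remove these defects when the feasible set is to be described exactly. Let $\mathbb P^n_\infty$ denote the polynomials of degree less than $n$ with the max-norm on $[-1,1]$. It is proved that the operator norm from $\mathbb P^n_\infty$ to $\mathbb P^m_\infty$ has an exact semidefinite formulation if and only if $\min\{m,n\}\le2$. The feasible set of the minimal projection problem from $\mathbb P^n_\infty$ onto $\mathbb P^m_\infty$ has no such formulation, of any size, when $m\ge4$ and $n\ge m+2$, or when $m=3$ and $n\ge6$. For the operator norm from $\ell^n_\infty$ to $\mathbb P^\ell_\infty$, i.e., for Lebesgue constants, every exact formulation has size at least exponential in $\min\{n,\ell\}$. When $n\ge2$ and $\ell\ge n^2$, the smallest size lies between $\ell2^n/128$ and $\ell2^n$, so that enumerating all sign vectors is optimal up to an absolute constant.

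*Key words and phrases:* minimal projections, minimal extensions, polynomial spaces, Lebesgue constants, robust optimization, spectrahedral shadows, extension complexity.

*AMS classification:* 14P10, 41A35, 46B20, 90C22, 90C34.

## 1 Introduction

This article examines which minimal projection and extension problems can be written exactly as semidefinite programs. The question comes from Foucart's work [10], where these problems are treated as robust optimization problems governed by the constraint $|||\mathcal P|||\le d$. Two difficulties arise there once the target space consists of polynomials. If the domain is also a polynomial space, no exact reformulation was found, and the interval is discretized [10, Section 5]. If the domain is $\ell^n_\infty$, an exact reformulation is given, but it needs one semidefinite block for each of the $2^n$ sign vectors [10, Section 6]. The later computations of projection constants in [11] also proceed through approximations.

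One could hope that both difficulties are artifacts. In each case, the norm constraint is a family of constraints indexed by a single parameter $t\in[-1,1]$, and each member of the family has a small semidefinite formulation. Moreover, a linear matrix inequality depending polynomially on $t$ can be imposed on a whole interval by a semidefinite program of polynomial size, see e.g. [1]. We show that this principle fails when the inequality involves auxiliary variables, and that both difficulties are intrinsic.

The first convex semialgebraic sets without semidefinite formulations were found by Scheiderer [17]. Further examples include separable states [7], copositive matrices [5], and certain hyperbolicity cones [16]. We rely on the criterion of Bodirsky, Kummer, and Thom [5], and our task is to locate an obstruction inside a problem about univariate polynomials. As for lower bounds on the size, the superpolynomial bounds of Lee, Raghavendra, and Steurer [14] were recently followed by exponential ones [13, 15]. These concern combinatorial optimization problems and, as far as we know, none of them determines the size up to a constant factor. Our argument is of a different nature. It starts from Scheiderer's idea of examining a sum-of-squares representation near a generic point. The new ingredient is a family of polynomials whose representations are forced to compute long products of signs.

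Section 2 defines exact formulations and reduces their study to matrix factorizations. Section 3 shows that the operator norm from $\mathbb P^n_\infty$ to $\mathbb P^m_\infty$ has an exact formulation if and only if one of the two spaces has dimension at most two (Theorem 4). It also rules out exact formulations for projections onto $\mathbb P^m_\infty$ when $m\ge4$ and $n\ge m+2$, or when $m=3$ and $n\ge6$ (Theorem 5). Section 4 establishes lower bounds for maps from $\ell^n_\infty$ to $\mathbb P^\ell_\infty$ (Theorem 9). For the norm constraint itself, they are sharp up to a constant factor when $\ell\ge n^2$. For the particular extension problem of [10], they are exponential in $n$ when $\ell/n$ stays away from $0$ and $1$.

Our notation follows [10]. All spaces are real, $\mathbb P^n_\infty$ is the $n$-dimensional space of polynomials of degree less than $n$ with the max-norm on $[-1,1]$, and $T_k$ is the $k$th Chebyshev polynomial. Operator norms are written $|||\cdot|||$ and Euclidean norms are written $|\cdot|$. The set of integers from $a$ to $b$ is $[\![a:b]\!]$.

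## 2 The common framework

### 2.1 Defining exact formulations

A convex set $\Omega$ has a *semidefinite formulation of size $N$* if
$$\Omega=\pi(\{\mathbf z\in\mathbb R^p: L(\mathbf z)\succcurlyeq0\}),$$
where $\pi$ is an affine map and $L$ is an affine map into the symmetric $N\times N$ matrices. The number of variables and the real coefficients are unrestricted. Linear equations cost nothing, since they can be eliminated, and several matrix inequalities count for the sum of their sizes. We write $\mathrm{xc}(\Omega)$ for the smallest such $N$, with $\mathrm{xc}(\Omega)=\infty$ if there is none. Sets with $\mathrm{xc}(\Omega)<\infty$ are also called spectrahedral shadows.

Let $\mathbb U$ be a subspace of a finite-dimensional normed space $\mathbb V$, let $\mathbb W$ be a finite-dimensional space of polynomials with the max-norm on $[-1,1]$, and let $\mathcal A:\mathbb U\to\mathbb W$ be linear. The minimal extension problem consists in minimizing $d$ over
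$$\Omega(\mathcal A):=\{(d,\mathcal P):\ \mathcal P:\mathbb V\to\mathbb W\text{ linear},\ \mathcal P|_{\mathbb U}=\mathcal A,\ |||\mathcal P|||\le d\}.$$
Minimal projections correspond to $\mathbb W=\mathbb U$ and $\mathcal A=\mathrm{id}_{\mathbb U}$. When $\mathbb U=\{0\}$, this set is the epigraph of the operator norm and is denoted by $\Omega(\mathbb V,\mathbb W)$.

All our results concern exact descriptions of these feasible sets. They do not exclude approximate programs of small size, nor algorithms of other kinds for the optimal value.

### 2.2 Passing to matrix factorizations

A nonnegative matrix $M$ has *psd rank* at most $N$ if $M_{i,j}=\mathrm{tr}(A_iB_j)$ for some positive semidefinite $N\times N$ matrices $A_i,B_j$. The three statements below are versions of known facts, namely the rescaling of factorizations [6, 8], the factorization theorem [12], and its link with sums of squares [17, 7]. We prove them in the form needed later.

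**Lemma 1.** If $M$ has entries in $[0,1]$ and psd rank at most $N$, then its factors can be chosen with traces at most $N$. Consequently, a limit of matrices of psd rank at most $N$ has psd rank at most $N$.

*Proof.* Compress all factors to the range of $\sum_iA_i$, say of dimension $N'\le N$. Let $A$ maximize the determinant over the convex hull of the $A_i$. Replacing $A_i$ by $A^{-1/2}A_iA^{-1/2}$ and $B_j$ by $A^{1/2}B_jA^{1/2}$, we may assume that $A=I$. First-order optimality gives $\mathrm{tr}(A_i)\le N'$, while $\mathrm{tr}(B_j)=\mathrm{tr}(AB_j)\le1$. The second assertion follows by compactness. $\square$

A *slack matrix* of $\Omega(\mathcal A)$ will mean a finite matrix with entries $d_i-(\mathcal T_i\mathbf v_j)(t_j)$, where the linear maps $\mathcal T_i:\mathbb V\to\mathbb W$ and the other data satisfy
$$\mathcal T_i|_{\mathbb U}=0,\qquad|||\mathcal T_i|||\le d_i,\qquad\|\mathbf v_j\|\le1,\qquad t_j\in[-1,1].$$

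**Proposition 2.** If $\mathrm{xc}(\Omega(\mathcal A))\le N$, then all slack matrices of $\Omega(\mathcal A)$, and all their limits, have psd rank at most $N$.

*Proof.* Write $\Omega(\mathcal A)=\pi(S)$ with $S=\{\mathbf z:L(\mathbf z)\succcurlyeq0\}$. If $L(\mathbf z_0)$ has maximal rank among $\mathbf z_0\in S$, then its range contains the range of every $L(\mathbf z)$, $\mathbf z\in S$. After restricting $L$ to the affine hull of $S$ and compressing it to this range, we may assume strict feasibility. The affine function $d-(\mathcal P\mathbf v_j)(t_j)$ is nonnegative on $\Omega(\mathcal A)$, so semidefinite duality provides $B_j\succcurlyeq0$ and $\beta_j\ge0$ with
$$d-(\mathcal P\mathbf v_j)(t_j)-\beta_j=\mathrm{tr}(L(\mathbf z)B_j)\qquad\text{whenever }\mathbf z\in S\text{ and }\pi(\mathbf z)=(d,\mathcal P).$$
Fix $(d_0,\mathcal P_0)\in\Omega(\mathcal A)$ and apply this identity to the points $(d_0+sd_i,\mathcal P_0+s\mathcal T_i)\in\Omega(\mathcal A)$, $s>0$. Dividing by $s$ and letting $s\to\infty$, we conclude by Lemma 1. $\square$

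**Proposition 3.** Let $X$ be a semialgebraic set, let $\mathbb F$ be a finite-dimensional space of polynomials, and let $\Gamma$ be the cone of elements of $\mathbb F$ that are nonnegative on $X$. Suppose that every finite matrix $[F_i(x_j)]$ with $F_i\in\Gamma$ and $x_j\in X$ has psd rank at most $N$. Then $\mathrm{xc}(\Gamma)\le N$. Moreover, there is a space $\mathbb G$ of semialgebraic maps from $X$ to $\mathbb R^N$, with $\dim\mathbb G\le N$, such that every $F\in\Gamma$ can be written on $X$ as
$$F=|g_1|^2+\cdots+|g_N|^2,\qquad g_1,\ldots,g_N\in\mathbb G.$$

*Proof.* Fix a norm on $\mathbb F$ and set $\omega(x)=1+\max_{\|F\|\le1}|F(x)|$. Consider the system
$$F(x)/\omega(x)=\mathrm{tr}(A_FB_x),\qquad F\in\Gamma,\ \|F\|\le1,\ x\in X.$$
By Lemma 1, each finite subsystem has a solution in positive semidefinite matrices of trace at most $N$. By Tychonoff's theorem, so does the whole system. After rescaling, we have $F(x)=\mathrm{tr}(A_FB_x)$ for all $F\in\Gamma$ and $x\in X$.

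Let $\mathbb L$ be the linear space of pairs $(F,A)$, with $F\in\mathbb F$ and $A$ symmetric, such that $F(x)=\mathrm{tr}(AB_x)$ for all $x\in X$. The cone $\Gamma$ is the projection of $\{(F,A)\in\mathbb L:A\succcurlyeq0\}$, hence $\mathrm{xc}(\Gamma)\le N$. Next, the set
$$\{(x,R)\in X\times\mathbb R^{N\times N}:F(x)=\mathrm{tr}(ARR^\top)\text{ for all }(F,A)\in\mathbb L\}$$
is semialgebraic and has a nonempty fiber over each $x\in X$. It therefore admits a semialgebraic selection $x\mapsto R(x)$ (we refer to [4] for the basics of semialgebraic geometry). Since $F(x)$ is the squared Frobenius norm of $A_F^{1/2}R(x)$, we can take for $\mathbb G$ the span of the rows of $R$. $\square$

## 3 Projections in polynomial spaces

In this section, the domain is $\mathbb V=\mathbb P^n_\infty$. The first result determines when the norm constraint has an exact formulation.

**Theorem 4.** The set $\Omega(\mathbb P^n_\infty,\mathbb P^m_\infty)$ has a semidefinite formulation if and only if $\min\{m,n\}\le2$.

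The second result shows that the obstruction survives the linear equations defining a projection. It concerns the feasible set of the program (8) in [10].

**Theorem 5.** Let $\mathbb U$ be a subspace of $\mathbb P^n_\infty$ such that
$$\mathbb P^4_\infty\subseteq\mathbb U\subseteq\mathbb P^{n-2}_\infty\qquad\text{or}\qquad\mathbb P^3_\infty\subseteq\mathbb U\subseteq\mathbb P^{n-3}_\infty.$$
Then the set of pairs $(d,\mathcal P)$, where $\mathcal P$ is a projection from $\mathbb P^n_\infty$ onto $\mathbb U$ with $|||\mathcal P|||\le d$, has no semidefinite formulation.

We first exhibit two cones of bivariate polynomials that generate matrices of unbounded psd rank. We then recover these matrices by magnifying the unit ball of $\mathbb P^n_\infty$ around a Chebyshev polynomial.

### 3.1 Two model cones

Consider the polynomials
$$F(y,s)=\mu(s)y^2+\beta(s)y+\gamma(s)$$
that are nonnegative on the quadrant $\mathbb R_+^2$. Let $\Gamma_1$ consist of those for which $\mu,\beta,\gamma$ have degree at most $2$. Let $\Gamma_2$ consist of those for which $\mu$ is constant, $\deg\beta\le2$, and $\deg\gamma\le3$.

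**Proposition 6.** For $\Gamma=\Gamma_1$ and for $\Gamma=\Gamma_2$, the matrices $[F_i(y_j,s_j)]$ with $F_i\in\Gamma$ and $(y_j,s_j)\in\mathbb R^2_+$ have unbounded psd rank.

We use the following result [5, Theorem 3.15]: *if the cone of nonnegative polynomials on $\mathbb R^p$ whose exponents lie in a prescribed finite set is a spectrahedral shadow, then there is an integer $r\ge1$ such that $F(x_1^r,\ldots,x_p^r)$ is a sum of squares of polynomials for every $F$ in this cone.* Our test polynomials are modeled on the example $1+u^2v^2(u^2+v^2-1)$ of [3], and Fermat curves play a role similar to the one they have in [5, Example 3.4].

*Proof.* Suppose that the psd ranks are bounded. Then $\Gamma$ is a spectrahedral shadow by Proposition 3. Applying the above result to the cone $\{F(u^2,v^2):F\in\Gamma\}$, we find an even integer $q\ge2$ such that $F(u^q,v^q)$ is a sum of squares for every $F\in\Gamma$.

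Set $\lambda=y+s-1$. Set also $\phi=ys$ if $\Gamma=\Gamma_1$ and $\phi=s^2$ if $\Gamma=\Gamma_2$. For $c>0$, the polynomial
$$F_c=\lambda^2+c\phi\lambda+c^2=(\lambda+c\phi/2)^2+c^2(1-\phi^2/4)$$
belongs to $\Gamma$. Indeed, on the quadrant, the first expression is nonnegative where $\lambda\ge0$, and the second is nonnegative where $\lambda<0$, because $0\le\phi\le1$ there. Thus, with $L=u^q+v^q-1$ and with $M=u^qv^q$ or $M=v^{2q}$, we have
$$L^2+cML+c^2=|\mathbf g_c|^2,\tag{1}$$
where $\mathbf g_c$ is a vector of polynomials of degree at most $3q/2$. Its length can be taken independent of $c$.

Let $O$ be the real oval $\{L=0\}$. Since $L$ is irreducible and $O$ is infinite, the polynomials vanishing on $O$ are the multiples of $L$. Fix a complement $\mathbb D$ of these multiples within the polynomials of degree at most $3q/2$, so that $\max_O|\cdot|$ is a norm on $\mathbb D$. We decompose
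$$\mathbf g_c=L\mathbf a_c+c\,\mathbf b_c,$$
where $\mathbf b_c$ has entries in $\mathbb D$. By (1), $|\mathbf b_c|=1$ on $O$, so $\mathbf b_c$ stays bounded as $c\to0$. So does $\mathbf g_c$, and therefore $\mathbf a_c$. Along a sequence $c\to0$, we may assume that $\mathbf a_c\to\mathbf a$ and $\mathbf b_c\to\mathbf b$. The limit of (1) gives $|\mathbf a|^2=1$ on $\mathbb R^2$, so the polynomial vector $\mathbf a$ is constant.

Taking gradients in (1) at points of $O$ and dividing by $c$, we obtain
$$(M-2\langle\mathbf a_c,\mathbf b_c\rangle)\nabla L=c\,\nabla|\mathbf b_c|^2\qquad\text{on }O.$$
Since $\nabla L\ne0$ on $O$, the polynomial $M-2\langle\mathbf a,\mathbf b\rangle$ vanishes on $O$ and is a multiple of $L$. Its homogeneous part of highest degree is $M$, because $\deg\langle\mathbf a,\mathbf b\rangle\le3q/2<2q$. Hence $u^q+v^q$ divides the monomial $M$, which is absurd. $\square$

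### 3.2 The unit ball near a Chebyshev polynomial

Let $B$ be the unit ball of $\mathbb P^n_\infty$ and let $k=n-1$. With $x_i=\cos(i\pi/k)$, the functions
$$a_i(f)=1-(-1)^if(x_i),\qquad i\in[\![0:k]\!],$$
are affine coordinates on $\mathbb P^n_\infty$. They are nonnegative on $B$ and vanish at $T_k$. We single out one endpoint or both by choosing $J=\{k\}$ or $J=\{0,k\}$, and we assume that $k>|J|$.

**Lemma 7.** There exist a positive definite quadratic form $Q$ on $\mathbb R^J$ and affine functions $Z$ and $\mathbf Y=(Y_e)_{e\in J}$ on $\mathbb P^n_\infty$ with the following properties.

(i) The functions $Z$ and $Y_e$ are nonnegative on $B$, their linear parts vanish on $\mathbb P^{k-|J|}_\infty$, and $Z(0)=1$.

(ii) For every $\theta\in(0,1)$, there is $\rho>0$ such that $Z(f)\ge\theta Q(\mathbf Y(f))$ whenever $f\in B$ and $Z(f)\le\rho$.

(iii) For every $\mathbf y\in\mathbb R^J_+$ and all small $\delta>0$, there is $f_{\delta,\mathbf y}\in B$ such that
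$$\mathbf Y(f_{\delta,\mathbf y})/\delta\to\mathbf y\quad\text{and}\quad Z(f_{\delta,\mathbf y})/\delta^2\to Q(\mathbf y)\qquad\text{as }\delta\to0.$$
If $J=\{k\}$, then also $a_0(f_{\delta,\mathbf y})=0$.

*Proof.* The set $I=[\![0:k]\!]\setminus J$ and the sets $I\cup\{e\}$, $e\in J$, consist of consecutive indices. The divided differences at the corresponding nodes have coefficients of alternating signs and annihilate $\mathbb P_\infty^{k-|J|}$. After normalization, they are the linear parts of affine functions
$$Z=\sum_{i\in I}\lambda_ia_i,\qquad Y_e=a_e+\sum_{i\in I}\lambda_{e,i}a_i,$$
with positive coefficients and $\sum_{i\in I}\lambda_i=1$. This proves (i).

Write $f=T_k-h$, so that $a_i(f)=(-1)^ih(x_i)$, and suppose that $h$ is small. For $i\in[\![1:k-1]\!]$, set $\kappa_i=1/(2|T_k''(x_i)|)$. By Taylor's formula, the maximum of $(-1)^if$ on a small fixed neighborhood of $x_i$ equals
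$$1-a_i(f)+\kappa_ih'(x_i)^2+O(\|h\|_\infty^3).\tag{2}$$
Near $\pm1$, the polynomial $f$ is monotone, and away from the nodes we have $|f|<1$. Hence $f\in B$ if and only if $a_0(f)\ge0$, $a_k(f)\ge0$, and all the quantities (2) are at most $1$.

For $\mathbf y\in\mathbb R^J$, let $h_{\mathbf y}\in\mathbb P^n_\infty$ vanish at $x_i$ for $i\in I$ and equal $(-1)^ey_e$ at $x_e$ for $e\in J$. Define
$$Q(\mathbf y)=\sum_{i=1}^{k-1}\lambda_i\kappa_ih_{\mathbf y}'(x_i)^2.$$
If $Q(\mathbf y)=0$, then $h_{\mathbf y}$ has at least $2k-|J|>k$ zeros counted with multiplicity, so $\mathbf y=\mathbf 0$. Thus $Q$ is positive definite.

For $f\in B$ close to $T_k$, put $\mathbf y=\mathbf Y(f)$ and $z=Z(f)$. We have $a_i(f)=O(z)$ for $i\in I$, hence $h=h_{\mathbf y}+O(z)$. It follows from (2) that
$$z\ge\sum_{i=1}^{k-1}\lambda_i\kappa_ih'(x_i)^2-O(\|h\|_\infty^3)\ge Q(\mathbf y)-O\big(\|h\|_\infty(z+|\mathbf y|^2)\big).$$
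Therefore $Z\ge\theta Q(\mathbf Y)$ on a neighborhood of $T_k$ in $B$. In this neighborhood, $Z$ vanishes only at $T_k$. Since the zero set of $Z$ in $B$ is convex, it reduces to $\{T_k\}$. By compactness, the neighborhood contains $\{f\in B:Z(f)\le\rho\}$ for some $\rho>0$. This proves (ii).

Finally, define $f_{\delta,\mathbf y}$ through its coordinates
$$a_e=\delta y_e\quad(e\in J),\qquad a_i=\delta^2\kappa_ih'_{\mathbf y}(x_i)^2+\delta^{5/2}\quad(i\in[\![1:k-1]\!]),$$
together with $a_0=0$ if $J=\{k\}$. Then $h=\delta h_{\mathbf y}+O(\delta^2)$, and each quantity (2) equals $1-\delta^{5/2}+O(\delta^3)$. So $f_{\delta,\mathbf y}\in B$ for small $\delta$, and (iii) follows. $\square$

We call a function *$m$-admissible* if it has the form
$$G(\mathbf y,t)=\mu(t)Q(\mathbf y)+\sum_{e\in J}\beta_e(t)y_e+\gamma(t),\qquad\mu,\beta_e,\gamma\in\mathbb P^m_\infty,$$
and satisfies $G\ge\eta(1+Q)$ on $\mathbb R^J_+\times[-1,1]$ for some $\eta>0$.

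**Proposition 8.** Let $\mathbb U\subseteq\mathbb V=\mathbb P^n_\infty$, let $\mathbb W\supseteq\mathbb P^m_\infty$, and let $\mathcal A:\mathbb U\to\mathbb W$ be linear. Given finitely many $m$-admissible functions $G_i$ and points $(\mathbf y_j,t_j)\in\mathbb R^J_+\times[-1,1]$, the matrix $[G_i(\mathbf y_j,t_j)]$ is a limit of slack matrices of $\Omega(\mathcal A)$ in each of the following situations:

(a) $J=\{k\}$ and $\mathbb U=\{0\}$;

(b) the coefficient $\mu$ of each $G_i$ is constant and $\mathbb U\subseteq\mathbb P^{k-|J|}_\infty$.

*Proof.* For an $m$-admissible function $G$, set
$$S_\delta(f,t)=\mu(t)\frac{Z(f)}{\delta^2}+\sum_{e\in J}\beta_e(t)\frac{Y_e(f)}{\delta}+\gamma(t).$$
We claim that $S_\delta\ge0$ on $B\times[-1,1]$ for small $\delta$. Admissibility implies that $\mu\ge\eta$ on $[-1,1]$. Choose $\theta\in(0,1)$ with $(1-\theta)\|\mu\|_\infty\le\eta$, and let $\rho$ be given by Lemma 7(ii). If $Z(f)\le\rho$, then
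$$S_\delta(f,t)\ge G(\mathbf Y(f)/\delta,t)-\eta\,Q(\mathbf Y(f)/\delta)\ge0.$$
If $Z(f)>\rho$, then $S_\delta(f,t)\ge\eta\rho/\delta^2-O(1/\delta)$ uniformly in $f$ and $t$. The claim follows.

Let $H=a_0$ in situation (a) and $H=Z$ in situation (b). In both cases, $H\ge0$ on $B$ and $H(0)=1$. With $d_\delta=\max_{t\in[-1,1]}S_\delta(0,t)$, the function
$$S_\delta(f,t)+\big(d_\delta-S_\delta(0,t)\big)H(f)\tag{3}$$
is affine in $f$ and equals $d_\delta$ at $f=0$. It can thus be written as $d_\delta-(\mathcal T_\delta f)(t)$ for a linear map $\mathcal T_\delta:\mathbb P^n_\infty\to\mathbb P^m_\infty$. Since (3) is nonnegative on $B\times[-1,1]$ and $B=-B$, we have $|||\mathcal T_\delta|||\le d_\delta$. Moreover, $\mathcal T_\delta$ vanishes on $\mathbb U$, trivially in situation (a) and by Lemma 7(i) in situation (b).

At $f=f_{\delta,\mathbf y}$, the first term of (3) tends to $G(\mathbf y,t)$. The second term is zero in situation (a). In situation (b), it is $O(1/\delta)\cdot O(\delta^2)$, because $\mu$ is constant. As $f_{\delta,\mathbf y}$ does not depend on $G$, the result follows. $\square$

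### 3.3 Nonexistence of exact formulations

Both proofs use the same change of variables. Given a matrix $[F_i(y_j,s_j)]$ as in Proposition 6, choose $\sigma>\max_js_j$ and $\eta>0$, and set
$$\widetilde F_i(y,t)=F_i(y,\sigma(1+t))+\eta(1+y^2),\qquad t_j=s_j/\sigma-1\in[-1,1].\tag{4}$$
The polynomial $\widetilde F_i$ obeys the same degree restrictions as $F_i$, and $\widetilde F_i\ge\eta(1+y^2)$ on $\mathbb R_+\times[-1,1]$. Furthermore, $\widetilde F_i(y_j,t_j)\to F_i(y_j,s_j)$ as $\eta\to0$. By Propositions 2 and 6, we will have $\mathrm{xc}(\Omega(\mathcal A))=\infty$ as soon as, for one of the cones $\Gamma_1,\Gamma_2$, all the matrices $[\widetilde F_i(y_j,t_j)]$ are limits of slack matrices.

*Proof of Theorem 4.* If $n\le2$, the unit ball of $\mathbb P^n_\infty$ is a polytope. The norm constraint then says that finitely many polynomials are nonnegative on $[-1,1]$, which is a semidefinite condition. If $m\le2$, then $\|\mathcal Pf\|_\infty=\max\{|(\mathcal Pf)(-1)|,|(\mathcal Pf)(1)|\}$, and the formulation of [10, Subsection 5.3] with these two nodes is exact.

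Suppose now that $m,n\ge3$. Take $J=\{k\}$ and write $Q=y^2$, where $y$ is a positive multiple of the coordinate on $\mathbb R^J$. For $F_i\in\Gamma_1$, the functions (4) are $3$-admissible, so Proposition 8(a) applies. $\square$

*Proof of Theorem 5.* Here $\mathbb W=\mathbb U$, and we take $F_i\in\Gamma_2$. Under the first hypothesis, choose $J=\{k\}$ as above. The functions (4) are $4$-admissible with constant $\mu$, and $\mathbb U\subseteq\mathbb P^{k-1}_\infty$, so Proposition 8(b) applies.

Under the second hypothesis, choose $J=\{0,k\}$. The additional variable will simulate the cubic term. Denote the coordinates on $\mathbb R^J$ by $\xi,\xi'$ and complete the square to get
$$Q=y^2+w^2,\qquad y=\alpha\xi,\quad w=\alpha'\xi'+\alpha''\xi,\qquad\alpha,\alpha'>0.$$
Each function (4) reads $\widetilde F=\mu y^2+\beta(t)y+\gamma(t)+\omega t^3$, with constants $\mu\ge\eta$ and $\omega$, and with $\beta,\gamma\in\mathbb P^3_\infty$. For a large number $\Lambda$, common to all these functions, define
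$$G=\mu y^2+\beta(t)y+\gamma(t)+\omega t^2\Big(\frac w\Lambda-2\Big)+\mu\big(w-\Lambda(t+2)\big)^2.$$
Its quadratic part in $(y,w)$ is $\mu Q$, and its degree in $t$ is at most $2$. With $r=w-\Lambda(t+2)$, we have on $\mathbb R^J_+\times[-1,1]$, for $\Lambda$ large enough,
$$G=\widetilde F+\frac{\omega t^2}{\Lambda}r+\mu r^2\ge\eta(1+y^2)-\frac{\omega^2}{2\mu\Lambda^2}+\frac\mu2r^2\ge\frac\eta2(1+y^2+r^2).$$
Since $w^2\le2r^2+18\Lambda^2$, the function $G$ is $3$-admissible. For large $\Lambda$, the points $\mathbf y_j$ given by $y=y_j$ and $w=\Lambda(t_j+2)$ belong to $\mathbb R^J_+$, and $G(\mathbf y_j,t_j)=\widetilde F(y_j,t_j)$. As $\mathbb U\subseteq\mathbb P^{k-2}_\infty$, Proposition 8(b) applies again. $\square$

**Remark.** For projections from $\mathbb P^n_\infty$ onto $\mathbb P^m_\infty$ with $m<n$, Theorem 4 provides an exact formulation when $m\le2$. The cases that we leave undecided are $n=m+1\ge4$ and $(m,n)=(3,5)$.

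## 4 Extensions from coordinate spaces

In this section, $\mathbb V=\ell^n_\infty$ and $\mathbb W=\mathbb P^\ell_\infty$. The norm of a map $\mathcal P\mathbf v=\sum_jv_jp_j$ is the Lebesgue constant
$$|||\mathcal P|||=\max_{t\in[-1,1]}\sum_{j=1}^n|p_j(t)|.$$
It is at most $d$ exactly when the $2^n$ polynomials $d-\mathcal P\boldsymbol\varepsilon$, $\boldsymbol\varepsilon\in\{\pm1\}^n$, are nonnegative on $[-1,1]$. Each of these conditions takes one $\ell\times\ell$ block [10, Section 6], so that
$$\mathrm{xc}(\Omega(\mathcal A))\le\ell\,2^n.\tag{5}$$

We call an $m$-dimensional subspace of $\mathbb R^n$ a *Haar subspace* if its restriction to any $m$ coordinates is bijective. This includes the subspace $\{0\}$.

**Theorem 9.** Let $\mathbb U$ be an $m$-dimensional Haar subspace of $\ell^n_\infty$ and let $\mathcal A:\mathbb U\to\mathbb P^\ell_\infty$ be linear. Suppose that $\nu:=n-m-1\ge1$ and $K:=\lfloor(\ell-1)/2\rfloor\ge1$. Then
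$$\mathrm{xc}(\Omega(\mathcal A))\ge\Bigg[\sum_{j=0}^K\binom\nu j\Bigg]^{1/2}\qquad\text{and}\qquad\mathrm{xc}(\Omega(\mathcal A))\ge2^\nu\sum_{j=1}^{K+1}2^{-\nu^2/j}.\tag{6}$$

The proof occupies the next three subsections. We keep the hypotheses of the theorem and write $N=\mathrm{xc}(\Omega(\mathcal A))$ and $X=\{\pm1\}^\nu$. We denote by $\mathbb H$ the space of maps from $X$ to $\mathbb R^N$. An $N$-tuple of elements of $\mathbb H$ is regarded as a map from $X$ to $\mathbb R^{N^2}$, and norms and inner products of such maps are taken pointwise.

### 4.1 Reduction to polynomial sums of squares

We consider functions of the form
$$F(\boldsymbol\varepsilon,t)=p_0(t)+\sum_{j=1}^\nu\varepsilon_jp_j(t),\qquad p_0,\ldots,p_\nu\in\mathbb P^\ell_\infty.\tag{7}$$

**Proposition 10.** There are subspaces $\mathbb H_0\supseteq\mathbb H_1\supseteq\cdots\supseteq\mathbb H_K$ of $\mathbb H$, with $\sum_{k=0}^K\dim\mathbb H_k\le N$, such that every function (7) that is nonnegative on $X\times\mathbb R$ can be written as
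$$F(\boldsymbol\varepsilon,s)=\Big|\sum_{k=0}^K\mathbf u_k(\boldsymbol\varepsilon)s^k\Big|^2,\qquad\mathbf u_k\in(\mathbb H_k)^N.$$

*Proof.* We first show that a function (7) that is nonnegative on $X\times[-1,1]$ generates rows of slack matrices. By the Haar property, there is a functional $\phi$ of norm one on $\ell^n_\infty$ that annihilates $\mathbb U$ and whose support is exactly the set of the last $m+1$ coordinates. Let $\boldsymbol\sigma\in\{\pm1\}^{m+1}$ be its sign vector. For $j\in[\![1:\nu]\!]$, there is also a functional $\psi_j$ annihilating $\mathbb U$ such that $\psi_j(\mathbf v)-v_j$ depends only on the last $m+1$ coordinates. After adding a multiple of $\phi$ to $\psi_j$, we have
$$\phi(\boldsymbol\varepsilon,\boldsymbol\sigma)=1,\qquad\psi_j(\boldsymbol\varepsilon,\boldsymbol\sigma)=\varepsilon_j\qquad\text{for all }\boldsymbol\varepsilon\in X.$$
The map $\mathcal T\mathbf v=\phi(\mathbf v)(d-p_0)-\sum_j\psi_j(\mathbf v)p_j$ vanishes on $\mathbb U$, and
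$$d-\mathcal T\mathbf v=d(1-\phi(\mathbf v))+\phi(\mathbf v)p_0+\sum_{j=1}^\nu\psi_j(\mathbf v)p_j.$$
At a vertex $\mathbf v=(\boldsymbol\varepsilon,\boldsymbol\sigma)$ of the cube, this equals $F(\boldsymbol\varepsilon,\cdot)$. At every other vertex, $\phi(\mathbf v)<1$, so it is nonnegative on $[-1,1]$ for large $d$. Thus $|||\mathcal T|||\le d$, as required.

Propositions 2 and 3, applied on $X\times[-1,1]$, now provide a space $\mathbb G$ of dimension at most $N$. We view its elements as $\mathbb H$-valued functions of $t$. Being semialgebraic, they are real analytic on a common open subinterval, to which we restrict them. For $\tau$ in this subinterval and $k\ge0$, let $\mathbb G_k(\tau)$ consist of those $g\in\mathbb G$ that vanish to order at least $k$ at $\tau$. Its dimension is upper semicontinuous in $\tau$, so we can fix $\tau$ near which the dimensions of $\mathbb G_0,\ldots,\mathbb G_K$ are constant. Define
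$$\mathbb H_k=\{g^{(k)}(\tau):g\in\mathbb G_k(\tau)\},\qquad k\ge0.$$
Since $\mathbb H_k\cong\mathbb G_k(\tau)/\mathbb G_{k+1}(\tau)$, we have $\sum_k\dim\mathbb H_k\le N$.

To prove the inclusions, take $k<K$ and $g\in\mathbb G_{k+1}(\tau)$. By constancy of the dimension, there is a smooth family $g_\theta\in\mathbb G_{k+1}(\theta)$ with $g_\tau=g$. Let $\dot g\in\mathbb G$ be its derivative with respect to $\theta$ at $\tau$. Differentiating the identities $g_\theta^{(j)}(\theta)=0$ gives
$$\dot g^{(j)}(\tau)=-g^{(j+1)}(\tau),\qquad j\in[\![0:k]\!].$$
Hence $\dot g\in\mathbb G_k(\tau)$ and $g^{(k+1)}(\tau)\in\mathbb H_k$. This shows that $\mathbb H_{k+1}\subseteq\mathbb H_k$.

By analyticity, $\bigcap_k\mathbb G_k(\tau)=\{0\}$. Choose a basis $(g_a)$ of $\mathbb G$ adapted to this filtration, and let $k_a$ be the order of vanishing of $g_a$. Uniformly for $|s|\le1$,
$$\delta^{-k_a}g_a(\tau+\delta s)\to h_as^{k_a}\qquad\text{as }\delta\to0,\tag{8}$$
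where the $h_a$ with $k_a=k$ form a basis of $\mathbb H_k$. In particular, the limits are linearly independent.

If $F$ is nonnegative on $X\times\mathbb R$, we apply Proposition 3 to $F(\boldsymbol\varepsilon,(t-\tau)/\delta)$. For small $\delta$, this yields coefficients $C^\delta_{i,a}$ such that
$$F(\boldsymbol\varepsilon,s)=\sum_{i=1}^N\Big|\sum_aC^\delta_{i,a}\,\delta^{-k_a}g_a(\tau+\delta s)(\boldsymbol\varepsilon)\Big|^2,\qquad|s|\le1.$$
Sum over $\boldsymbol\varepsilon$ and integrate over $s$. The Gram matrix of the functions in (8) tends to a positive definite matrix, so the coefficients $C^\delta_{i,a}$ remain bounded. Passing to a subsequential limit gives $F=|\sum_{k\ge0}\mathbf u_ks^k|^2$ with $\mathbf u_k\in(\mathbb H_k)^N$. Finally, $F$ has degree at most $2K+1$ in $s$, which forces $\mathbf u_k=0$ for $k>K$. $\square$

### 4.2 Forcing products of signs

Although the functions (7) are affine in $\boldsymbol\varepsilon$, their sum-of-squares representations must contain products of up to $K$ signs.

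**Proposition 11.** Let $b_1,\ldots,b_K$ be chosen among the functions $1,\varepsilon_1,\ldots,\varepsilon_\nu$, with repetitions allowed. Then there exist $\mathbf u_k\in(\mathbb H_k)^N$ such that, everywhere on $X$,
$$|\mathbf u_0|=1\qquad\text{and}\qquad\mathbf u_k=b_k\mathbf u_{k-1},\quad k\in[\![1:K]\!].$$

*Proof.* For $\delta\in(0,1)$, set $z_k=\delta^{k^2}s^k$ and consider
$$F_\delta=(1+K^2\delta^2)\sum_{k=0}^Kz_k^2+2\sum_{k=1}^Kb_kz_{k-1}z_k.$$
This function is of the form (7). To see that it is nonnegative on $X\times\mathbb R$, note that for $j\ge i+2$,
$$|z_iz_j|=\delta^{2(j-i-1)}|z_{i+1}z_{j-1}|\le\delta^2\sum_{k=0}^Kz_k^2.$$
There are fewer than $K^2$ ordered pairs $(i,j)$ with $|i-j|\ge2$. Since $b_k^2=1$, expanding the square below shows that
$$F_\delta\ge\Big(\sum_{k=0}^Kb_1\cdots b_k\,z_k\Big)^2\ge0.$$

By Proposition 10, $F_\delta=|\sum_k\mathbf u^\delta_kz_k|^2$ for some $\mathbf u_k^\delta\in(\mathbb H_k)^N$. With the convention that out-of-range terms are zero, the coefficients of $s^{2k}$ and $s^{2k-1}$ give
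$$|\mathbf u_k^\delta|^2+2\sum_{r\ge1}\delta^{2r^2}\langle\mathbf u^\delta_{k-r},\mathbf u^\delta_{k+r}\rangle=1+K^2\delta^2,\qquad k\in[\![0:K]\!],$$
$$\langle\mathbf u^\delta_{k-1},\mathbf u^\delta_k\rangle+\sum_{r\ge1}\delta^{2r(r+1)}\langle\mathbf u^\delta_{k-1-r},\mathbf u^\delta_{k+r}\rangle=b_k,\qquad k\in[\![1:K]\!].$$
The first identity implies $(1-2K\delta^2)\max_k|\mathbf u_k^\delta|^2\le1+K^2\delta^2$, so we may pass to a subsequential limit as $\delta\to0$. The limits satisfy $|\mathbf u_k|=1$ and $\langle\mathbf u_{k-1},\mathbf u_k\rangle=b_k$. Therefore $|\mathbf u_k-b_k\mathbf u_{k-1}|^2=0$. $\square$

### 4.3 Counting dimensions

The *characters* of $X$ are the functions $\prod_{j\in S}\varepsilon_j$, $S\subseteq[\![1:\nu]\!]$. The next lemma converts Proposition 11 into a dimension bound. Its proof uses the rescaling technique of Barthe [2] and Forster [9].

**Lemma 12.** Let $\mathbb E$ be a subspace of $\mathbb H$ and let $r\ge0$ be an integer. Suppose that, for all characters $\chi_1,\ldots,\chi_r$ and every $x\in X$, there is $h\in\mathbb E$ with $h(x)\ne0$ and $\chi_1h,\ldots,\chi_rh\in\mathbb E$. Then
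$$\dim\mathbb E\ge2^{\nu r/(r+1)}.$$

*Proof.* Put $D=\dim\mathbb E$. For $Y\subseteq X$, let $\mathrm{rk}(Y)$ be the dimension of the restriction $\mathbb E|_Y$. Among the nonempty sets minimizing $\mathrm{rk}(Y)/|Y|$, choose $Y$ minimal for inclusion. The minimum $\rho$ satisfies $\rho\le D/2^\nu$. Moreover, for some $c>0$,
$$\mathrm{rk}(Y')-\rho|Y'|\ge c\qquad\text{for every nonempty proper subset }Y'\text{ of }Y.\tag{9}$$

Fix a basis of $\mathbb E|_Y$ and let $M_y$ be the Gram matrix of its values at $y\in Y$. We claim that
$$\Phi(\mathbf s)=\ln\det\Big(\sum_{y\in Y}e^{s_y}M_y\Big)-\rho\sum_{y\in Y}s_y$$
attains its minimum on $\mathbb R^Y$. Adding a constant to all $s_y$ leaves $\Phi$ unchanged, so we may assume that $\min_ys_y=0$. Going through the points $y$ by decreasing $s_y$, greedily select a basis of the dual of $\mathbb E|_Y$ among the coordinate functionals $h\mapsto h(y)_i$. For each $\theta\ge0$, exactly $\mathrm{rk}(Y_\theta)$ of the selected functionals come from $Y_\theta=\{y:s_y>\theta\}$. Keeping only the corresponding term in the Cauchy–Binet formula and using (9), we get
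$$\Phi(\mathbf s)\ge-C+\int_0^{\max_ys_y}\big(\mathrm{rk}(Y_\theta)-\rho|Y_\theta|\big)\,d\theta\ge-C+c\max_ys_y.$$
Here $C$ is independent of $\mathbf s$, since there are only finitely many nonzero minors. The claim follows.

Let $\mathbf s$ be a minimizer, and let $\mathbb E'$ be obtained from $\mathbb E|_Y$ by multiplying its elements by $e^{s_y/2}$ at each $y$. Let $\Pi$ be the orthogonal projector from $(\mathbb R^N)^Y$ onto $\mathbb E'$. The equations $\nabla\Phi(\mathbf s)=0$ say that every diagonal block $\Pi_{y,y}$ has trace $\rho$, so that $\Pi_{y,y}\preccurlyeq\rho I$. By orthogonality of characters, the average of $\chi\Pi\chi$ over all characters $\chi$ is the block-diagonal part of $\Pi$.

For any subspace $\mathbb F$ of $(\mathbb R^N)^Y$ with orthogonal projector $\Pi_{\mathbb F}$, we have
$$\dim(\mathbb F\cap\chi\mathbb E')\le\mathrm{tr}(\Pi_{\mathbb F}\,\chi\Pi\chi),$$
and the average of the right-hand side is at most $\rho\dim\mathbb F$. We can therefore choose $\chi_1,\ldots,\chi_r$ successively so that
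$$\dim(\mathbb E'\cap\chi_1\mathbb E'\cap\cdots\cap\chi_r\mathbb E')\le\rho^rD\le D^{r+1}2^{-\nu r}.$$
The hypothesis, used at a point of $Y$, shows that this intersection is nonzero. Hence $D^{r+1}\ge2^{\nu r}$. $\square$

*Proof of Theorem 9.* Every character involving at most $K$ signs is a product $b_1\cdots b_K$. By Proposition 11, it equals $\langle\mathbf u_0,\mathbf u_K\rangle$, and thus belongs to the span of the functions $\langle h,h'\rangle$ with $h\in\mathbb H_0$ and $h'\in\mathbb H_K$. This span has dimension at most $N^2$. Since characters are linearly independent, the first bound in (6) follows.

For the second bound, fix $k\in[\![0:K]\!]$ and let $r=\lfloor(K-k)/\nu\rfloor$. Given characters $\chi_1,\ldots,\chi_r$, and with $\chi_0=1$, choose the $b_j$ so that
$$b_{k+(i-1)\nu+1}\cdots b_{k+i\nu}=\chi_{i-1}\chi_i,\qquad i\in[\![1:r]\!].$$
Proposition 11 supplies a nowhere vanishing $\mathbf u_k\in(\mathbb H_k)^N$ with
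$$\chi_i\mathbf u_k=\mathbf u_{k+i\nu}\in(\mathbb H_{k+i\nu})^N\subseteq(\mathbb H_k)^N.$$
At each point of $X$, one of the $N$ components of $\mathbf u_k$ is nonzero, so Lemma 12 applies to $\mathbb H_k$. In view of $(r+1)\nu\ge K-k+1$, it gives
$$\dim\mathbb H_k\ge2^{\nu-\nu/(r+1)}\ge2^{\nu-\nu^2/(K-k+1)}.$$
Summing over $k$ completes the proof. $\square$

### 4.4 Optimality of sign enumeration

**Corollary 13.** If $n\ge2$ and $\ell\ge n^2$, then
$$\frac{\ell\,2^n}{128}\le\mathrm{xc}\big(\Omega(\ell^n_\infty,\mathbb P^\ell_\infty)\big)\le\ell\,2^n.$$
The factor $1/128$ can be replaced by $1/4-o(1)$ as $\ell/n^2\to\infty$.

*Proof.* The upper bound is (5). For the lower bound, use the second estimate in (6) with $\nu=n-1$ and $K+1=\lceil\ell/2\rceil$. At least $\ell/4$ indices satisfy $j\ge\ell/4$, and each of them contributes at least $2^{-4}$ to the sum. Furthermore, for every fixed $\eta\in(0,1)$, the sum is at least $(1-\eta)(\ell/2)\,2^{-2n^2/(\eta\ell)}$, which gives the last assertion. $\square$

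Outside this range, the first estimate in (6) still yields $\mathrm{xc}(\Omega(\mathcal A))\ge2^{\min\{K,\nu\}/2}$. This applies to the problem solved numerically in [10, Section 6], where
$$\mathbb U=\{[f(t_1);\ldots;f(t_n)]:f\in\mathbb P^\ell_\infty\}$$
for distinct nodes $t_1,\ldots,t_n$, and where $\mathcal A$ recovers $f$ from its values. The extensions of $\mathcal A$ correspond to the projections from $C[-1,1]$ onto $\mathbb P^\ell_\infty$ that use only these nodes. Since $\mathbb U$ is a Haar subspace of dimension $\ell$, we obtain the following statement.

**Corollary 14.** For $3\le\ell\le n-2$ and for any $n$ distinct nodes in $[-1,1]$, every semidefinite formulation of the feasible set of this extension problem has size at least
$$2^{\min\{\lfloor(\ell-1)/2\rfloor,\ n-\ell-1\}/2}.$$
In particular, the size is exponential in $n$ when $\ell/n$ stays in a compact subset of $(0,1)$.

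**Remark.** These lower bounds do not come from computational hardness. The roots of the nonzero polynomials among $p_1,\ldots,p_n$ split $[-1,1]$ into at most $n\ell$ intervals. For a given map with rational coefficients, the inequality $|||\mathcal P|||\le d$ thus reduces to at most $n\ell$ univariate nonnegativity tests and can be decided in polynomial time. The exponential cost is incurred by asking one semidefinite program to describe this inequality for all maps at once.
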